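# DIFFUSIONS WITH NON-GAUSSIAN MEASUREMENT ERRORS: EXACT INFORMATION AND OPTIMAL ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-dimensional diffusion, whose diffusion coefficient depends on time, on the state and on an unknown parameter, is recorded at times $i/n$ with i.i.d. errors $\sqrt{\rho_n}U_i$ of known law. We obtain the mixed normal expansion of the likelihood and construct estimators which attain the resulting bound. When $n\rho_n$ is bounded, the law of the errors is completely arbitrary. For larger errors it may be any law with an atom, or any density whose Hellinger modulus satisfies a mild growth condition; smooth, discontinuous and unbounded densities are included. No moment is required. A single function attached to the error law gives the rate and the information at all noise levels.

**Mathematics Subject Classification.** 60J60, 62F12, 62M05.

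*Keywords and phrases:* Statistics of diffusions, irregular errors, LAMN property, coupling.

## 1. INTRODUCTION AND RESULTS

**1)** For a diffusion observed with Gaussian errors, Gloter and Jacod [7] built estimators with a mixed normal limit. They conjectured that this limit is optimal, as they had shown for Gaussian martingales [6], and they expected that the errors need not be Gaussian. Reiß [14] later obtained nonparametric efficiency for deterministic volatility and Gaussian errors. Ogihara [13] extended the Gaussian contrast to errors having all moments. He proved the LAN property for constant coefficients and Gaussian errors, and left the LAMN property open.

A Gaussian contrast cannot be optimal for every error law. For one-sided errors of exponential type, Bibinger, Jirak and Reiß [1] found the optimal rate $n^{-1/3}$ instead of $n^{-1/4}$, without a limit law or a sharp bound. We determine here the exact information, and estimators attaining it, for state-dependent coefficients and a very large class of error laws.

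**2)** On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),P_\theta)$, let

$$dX_t=b_t\,dt+\sqrt{c(\theta,t,X_t)}\,dW_t,\qquad t\in[0,1].\tag{1.1}$$

The law $\eta$ of $X_0$ is arbitrary and free of $\theta$, and $\theta$ belongs to a compact interval $\Theta$. The drift is progressively measurable, with $\int_0^1b_t^2dt<\infty$ a.s. The data are

$$Y_i=X_{i/n}+\sqrt{\rho_n}\,U_i,\qquad i=0,\dots,n,$$

where the $U_i$ are i.i.d. with law $\nu$ and independent of $\mathcal F$. Both $\nu$ and $\rho_n>0$ are known. We write $P^n_\theta$ for the law of the data, and a dot for $\partial_\theta$.

**Hypothesis (HS):** The function $c$ is positive and $C^1$, and $\dot c(\theta,t,x)-\dot c(\theta,s,x)=o(|t-s|^{1/2})$ as $t-s\to0$, uniformly on compact sets.

This follows from the smoothness required in [7]. Indeed, apply $|g'|\le2\delta^{-1}\sup|g|+\delta\sup|g''|$ to $g=c(\cdot,t,x)-c(\cdot,s,x)$, with $\delta$ a large multiple of $|t-s|^{1/2}$.

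Let $\Omega_\theta$ be the set of paths along which neither $\dot c(\theta,t,X_t)$ nor any of the functions $c(\zeta,t,X_t)-c(\theta,t,X_t)$, $\zeta\neq\theta$, vanishes for all $t$.

**Hypothesis (HI):** $P_\theta(\Omega_\theta)=1$ for each $\theta$.

This is the identifiability condition of [7] as it is used there, that is, with a null set which does not depend on $\zeta$.

Put $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and let $\nu_x$ be the law of $U_0+x$. The Hellinger modulus $\omega(x)=\sup_{|y|\le x}H(\nu,\nu_y)$ is nondecreasing and subadditive.

**Hypothesis (HN):** One of the following holds.

1. $\sup_n n\rho_n<\infty$, and $\nu$ is arbitrary.
2. $\nu$ has an atom, and $\rho_n$ is arbitrary.
3. $\nu$ has a density, $\limsup_{x\to0}\omega(x)/\omega(Nx)<1$ for some $N>1$, and $n\,\omega(\rho_n^{-1/2})^2\to\infty$.

**3)** Let $B$ be a Brownian motion. Denote by $\mathcal J_k(v)$ the Fisher information for $\log v$ in the observation of $(\sqrt vB_i+U_i)_{0<i<k}$ and $\sqrt vB_k$. Revealing an intermediate value of $\sqrt vB$ splits this experiment into two independent ones, so $\mathcal J_k(v)$ is subadditive in $k$. We set

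$$\mathcal J(v)=\lim_k\frac{\mathcal J_k(v)}k=\inf_k\frac{\mathcal J_k(v)}k\le\frac12,\qquad u_n=\Big(n\,\mathcal J\Big(\frac1{n\rho_n}\Big)\Big)^{-1/2},$$

$$I_n(\theta)=nu_n^2\int_0^1\frac{\dot c^2}{c^2}(\theta,t,X_t)\;\mathcal J\Big(\frac{c(\theta,t,X_t)}{n\rho_n}\Big)\,dt.$$

**Theorem 1.1.** *Under (HS), (HI) and (HN), we have $u_n\to0$, and the sequence $I_n(\theta)$ is a.s. bounded away from $0$ and $\infty$. There are consistent estimators $\hat\theta_n$, which use neither $b$ nor $\eta$, with the following properties at each interior point $\theta$.*

*(a) $\sqrt{I_n(\theta)}\,(\hat\theta_n-\theta)/u_n$ converges $\mathcal F$-stably in law to an $\mathcal N(0,1)$ variable independent of $\mathcal F$.*

*(b) If $b_t=b(\theta,t,X_t)$ for a continuous function $b$, then for every bounded sequence $h_n$,*

$$\log\frac{dP^n_{\theta+u_nh_n}}{dP^n_\theta}=h_nI_n(\theta)\,\frac{\hat\theta_n-\theta}{u_n}-\frac{h_n^2}2I_n(\theta)+o_{P_\theta}(1).\tag{1.2}$$

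**Proposition 1.2.** *(i) For every $\nu$, the function $\mathcal J$ is continuous and positive, and tends to $1/2$ at infinity. If $\nu$ has an atom, then $\inf\mathcal J>0$.*

*(ii) If $\nu=\mathcal N(0,1)$, then $\mathcal J(v)=\sqrt v\,(2+v)/(2(4+v)^{3/2})$.*

*(iii) Suppose that $\nu$ has a density, that $\omega(x)^2\asymp x^\alpha$ near $0$ with $\alpha\in(0,2]$, and that the location experiments $\mathcal E_m=(\nu_{xm^{-1/\alpha}}^{\otimes m})_{x\in\mathbb R}$ converge weakly to some $\mathcal E$. Then $\mathcal J(v)\sim\kappa v^{\alpha/(2+\alpha)}$ as $v\to0$, where $\kappa\in(0,\infty)$ depends only on $\alpha$ and $\mathcal E$.*

The assumptions of (iii) are classical for the last three lines of the table below ([8], Chapters II, V, VI). In those lines $n\rho_n\to\infty$ and $\rho_n=o(n^{2/\alpha})$. A density with finite Fisher information $I_\nu$ has the same limit $\mathcal E$ as $\mathcal N(0,1/I_\nu)$, so (ii) gives $\kappa=\sqrt{I_\nu}/8$.

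| Errors | Equivalent of $I_n(\theta)/u_n^2$ |
|---|---|
| any law, $n\rho_n\to0$ | $n\int\dot c^2/(2c^2)\,dt$ |
| any law, $n\rho_n\to u\in(0,\infty)$ | $n\int(\dot c/c)^2\mathcal J(c/u)\,dt$ |
| $I_\nu<\infty$ ($\alpha=2$) | $\sqrt{nI_\nu/\rho_n}\int\dot c^2/(8c^{3/2})\,dt$ |
| uniform or exponential ($\alpha=1$) | $\kappa\,n^{2/3}\rho_n^{-1/3}\int\dot c^2c^{-5/3}dt$ |
| gamma with shape $\alpha<2$ | $\kappa\,n(n\rho_n)^{-\alpha/(2+\alpha)}\int\dot c^2c^{-2+\alpha/(2+\alpha)}dt$ |

**Remarks.** 1) In every line of the table $I_n(\theta)$ converges. Then (1.2) is the LAMN property, and it shows that $\hat\theta_n$ is efficient in the sense of the convolution theorem [9]. In general the same holds along a further subsequence of any subsequence, by (A1) below.

2) For Gaussian errors we recover the limit law of [7] in all three cases, together with its conjectured optimality. In [7] the stable convergence also bears on an auxiliary Brownian motion generating the errors, which has no counterpart here.

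3) With an atom, the rate is $n^{-1/2}$ however large the errors are.

4) The last condition in (HN-3) holds for bounded $\rho_n$, and it is necessary for consistency. Suppose it fails along a subsequence. The laws of the data given two paths bounded by $R$ then have affinity at least $(1-C_R/n)^{n+1}$, so $P^n_\theta$ and $P^n_\zeta$ do not separate.

5) When $n\rho_n$ is unbounded, we do not cover continuous singular laws, nor densities which violate the ratio condition. Unknown $\nu$ is not treated, and we have no closed form for $\mathcal J$ in general.

6) Several devices are borrowed. Hidden values are revealed at the ends of blocks, as in Gloter and Gobet [5] and in [1]. Conditioning of likelihood expansions goes back to Le Cam and Yang [12]. Forgetting is the usual route to LAN for hidden Markov models [2], and it is obtained by coupling in [4]. We use the path exchange of Karlin and McGregor [10]. The main new estimates are Lemma 4.3, which bounds scores without differentiating $\nu$, and Lemma 5.1, which gives forgetting uniformly in the noise level.

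Section 2 defines the estimators, and Section 3 reduces the problem to a reference model. Sections 4 and 5 contain the main estimates. The likelihood is expanded in Section 6, and Section 7 completes the proofs.

## 2. CONSTRUCTION OF THE ESTIMATORS

Under (HN-1) or (HN-2), put $k=k_n=1$. Otherwise let $k$ be the smallest positive integer with $k\,\omega(\sqrt{k/n\rho_n})^2\ge\omega(1)^2$. Set

$$\ell=\sqrt{k/n},\qquad\sigma=\ell/\sqrt{\rho_n},\qquad e_i=U_i/\sigma.$$

We shall see that $\ell\to0$ and $\ell\asymp u_n$. We cut time into *cells* of length $\ell^2$. Over a cell $X$ moves by about $\ell$, and in this unit the errors are the $e_i$. The next lemma is proved in Section 4.1.

**Lemma 2.1.** *There are an integer $L_0$, a constant $C$ and translation equivariant Borel maps $\mathsf m_n:\mathbb R^{L_0k}\to\mathbb R$ such that, for all $x\in\mathbb R^{L_0k}$,*

$$P\big(|\mathsf m_n(x+e)|>C(1+\max_i|x_i|)\big)\le1/100.$$

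We first locate the path. Put $w=L_0\ell^2$ and call $((j-1)w,jw]$ the $j$-th *window*. Let $\tilde X_j$ be $\ell$ times $\mathsf m_n$ applied to the $Y_i/\ell$ of this window. For $t\le1-\ell$, let $\check X_t$ be the lower median of the $\tilde X_j$ whose windows lie in $[t,t+\ell]$, and keep $\check X$ constant after $1-\ell$. We also use the recursion

$$\hat X_0=0,\qquad\hat X_j=\hat X_{j-1}+\ell\,\mathrm{sgn}(\tilde X_j-\hat X_{j-1}).$$

Next, fix an integer $R$ and a smooth cutoff $\chi_R(x)\in[0,1]$, equal to $1$ on $[-R,R]$ and with compact support. Put

$$c^R=\chi_Rc+1-\chi_R,\qquad a=\sqrt{c^R},\qquad F(\zeta,t,x)=\int_0^x\frac{dy}{a(\zeta,t,y)}.$$

The *reference model* $Q_{\zeta,\eta}$ is the one in which $X_0$ has law $\eta$ and the Lamperti transform $Z_t=F(\zeta,t,X_t)$ is a Brownian motion. The errors are unchanged.

A first estimator comes from matching moments, in the spirit of [1]. For $z>0$ and an integer $L_1\ge2$, let

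$$t_m=(m-1)L_1w,\qquad\psi_m=\cos\big(z(\tilde X_{mL_1}-\tilde X_{(m-1)L_1+1})/\ell\big).$$

Let $\mu_n(\gamma)$ be the mean of $\psi_m$ when $X=\sqrt\gamma\,W$. We choose $z$ and $L_1$ as in Lemma 4.4, for the range of $c^R$. Let $\tilde\theta$ minimise over $\Theta$ the sum

$$\sum_m(\psi_m-g_m(\zeta))^2,\qquad g_m(\zeta)=\mu_n\big(c^R(\zeta,t_m,\hat X_{(m-1)L_1})\big),$$

and let $\bar\theta$ be a nearest point to $\tilde\theta$ in $\Theta\cap\ell\mathbb Z$.

Finally we make Le Cam's one-step correction [11]. Under $Q_{\zeta,\delta_x}$, the vector $(Y_i)_{i/n\ge2\ell}$ has a positive continuous density, namely that of the corresponding values of $X$ convolved with the law of the errors. Let $\Lambda(\zeta)$ be its logarithm, evaluated at the data and at $x=\check X_0$. Put

$$\hat\theta^R_n=\bar\theta+\frac\ell2\cdot\frac{\Lambda(\bar\theta+\ell)-\Lambda(\bar\theta-\ell)}{2\Lambda(\bar\theta)-\Lambda(\bar\theta+\ell)-\Lambda(\bar\theta-\ell)}\tag{2.1}$$

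if this is defined, lies in $\Theta$ and is within $\sqrt\ell$ of $\bar\theta$. Otherwise put $\hat\theta_n^R=\bar\theta$. Our estimator is $\hat\theta_n=\hat\theta_n^{\hat R}$, with $\hat R=\lfloor\sup|\check X|\rfloor+2$.

## 3. REDUCTION TO THE REFERENCE MODEL

Fix $R$, write $Q_\zeta=Q_{\zeta,\eta}$, and set

$$\iota_n(\gamma)=k\,\mathcal J(\gamma/n\rho_n),\qquad V_n=\int_0^1\big[(\dot c^R/c^R)^2\,\iota_n(c^R)\big](\theta,t,X_t)\,dt.$$

Then $u_n^2=\ell^2/\iota_n(1)$, and $V_n=\iota_n(1)I_n(\theta)$ on $\Omega_R=\{\sup|X|<R\}$. We shall prove four properties.

**(A1)** On each compact subset of $(0,\infty)$, the functions $\iota_n$ and $1/\iota_n$ are uniformly bounded, and $\iota_n(\gamma_n)-\iota_n(\gamma_n')\to0$ whenever $\gamma_n-\gamma_n'\to0$.

**(A2)** $\sup|\check X-X|\to0$ in $Q_{\zeta,\eta}$-probability, uniformly in $\zeta$ and $\eta$.

**(A3)** For interior $\theta$ there are variables $\Delta_n$ such that $E_{Q_\theta}[\Phi(X)(e^{iy\Delta_n}-e^{-y^2V_n/2})]\to0$ for all real $y$ and bounded Borel $\Phi$. For bounded $h_n$, the likelihood ratio $\mathcal L_n$ of the data, for $Q_{\theta+\ell h_n}$ against $Q_\theta$, satisfies

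$$\log\mathcal L_n=h_n\Delta_n-\tfrac12h_n^2V_n+o_P(1).\tag{3.1}$$

**(A4)** Under $Q_\theta$ and on $\Omega_\theta$, we have $\hat\theta^R_n\to\theta$ in probability. For interior $\theta$, moreover, $\hat\theta_n^R=\theta+\ell\Delta_n/V_n+o_P(\ell)$.

**Proposition 3.1.** *If $\ell\to0$ and (A1)–(A4) hold for every $R$, then Theorem 1.1 holds.*

*Proof.* 1) The claims on $u_n$ and $I_n(\theta)$ follow from (A1) and (HI). By Itô's formula, until $X$ leaves $(-R,R)$, the process $F(\theta,t,X_t)$ is under $P_\theta$ a Brownian motion with drift

$$\partial_tF+b_t/a-\partial_xa/2.\tag{3.2}$$

By Girsanov's theorem, the law of $X$ restricted to $\Omega_R$ is absolutely continuous with respect to its law under $Q_\theta$. The errors are independent of $\mathcal F$. So the convergences under $Q_\theta$ in (A2)–(A4) hold under $P_\theta$ on $\Omega_R$, and $\Phi(X)$ may be replaced by any bounded $\mathcal F$-measurable variable.

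The reference process crosses a level as soon as it reaches it, and $X_1$ has a density. Hence $\sup|X|$ is a.s. not an integer, and $\hat R$ converges in probability to $R_*=\lfloor\sup|X|\rfloor+2$. We may therefore work on $\{R_*=R\}$, with $\hat\theta_n^R$ in place of $\hat\theta_n$.

By (A1), every subsequence has a further one along which $\iota_n$ converges locally uniformly. Along it $V_n$ converges a.s. to a positive limit, and (A3) shows that $\Delta_n/\sqrt{V_n}$ converges stably to an independent $\mathcal N(0,1)$ variable. Now (A4) gives consistency and (a).

2) Let the drift be as in (b), and put $\chi(X)=(R-\sup|X|)^+\wedge1$. Then $\chi P_\zeta=\chi D_\zeta Q_\zeta$, where $D_\zeta$ is the Girsanov exponential of (3.2) with $b$ replaced by $\chi_Rb$. Its integrand is bounded and continuous in $(\zeta,t,x)$.

Realise all the $Q_\zeta$ with the same $X_0$ and the same Brownian increments. As $\zeta\to\theta$, the paths converge uniformly and $\chi D_\zeta$ converges in $L^1$. Choose a bounded $\Phi$, Lipschitz for the uniform norm, with $E_{Q_\theta}|\chi D_\theta-\Phi|\le\varepsilon$. For any $\zeta_n\to\theta$ we get

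$$E_{P_{\zeta_n}}\chi\to E_{P_\theta}\chi,\qquad\limsup_n\|\chi(X)P_{\zeta_n}-\Phi(X)Q_{\zeta_n}\|_{TV}\le\varepsilon.$$

Since $R$ and $\varepsilon$ are arbitrary, (A2) implies that $\sup|\check X-X|\to0$ in $P_{\zeta_n}$-probability. So we may replace $X$ by $\check X$ in the last inequality, and then restrict it to the data.

Use this with $\zeta_n=\theta$ and with $\zeta_n=\theta+\ell h_n$. If $\mathcal L_n^P$ is the likelihood ratio of the true model, we obtain

$$\limsup_nE_{P_\theta}\big[\chi(\check X)\,|\mathcal L_n^P-\mathcal L_n|\,1_{\{\mathcal L_n\le K\}}\big]\le(1+K)\varepsilon.$$

On $\{R_*=R\}$ we have $\chi(X)=1$, and $\log\mathcal L_n$ is tight. Hence $\log\mathcal L_n^P-\log\mathcal L_n\to0$ in probability on this set. Replacing $h_n$ by $u_nh_n/\ell$ in (3.1) and using (A4), we get (1.2). □

From now on we work in the reference model and write $c$ for $c^R$. We extend it to $t\le2$ by $\log c(t)=2\log c(1)-\log c(2-t)$, which preserves (HS). Let $\mathcal G_t$ be generated by the path and the errors up to time $t$. Constants never depend on $n$, $\zeta$ or $\eta$.

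We also use the *constant model* $X=\sqrt\gamma\,W$, with parameter $\log\gamma$. The bound (4.4), Section 4.3 and Section 5 apply to it on any time interval, uniformly for $\gamma$ in compact sets. By scaling, it depends on $n$ only through $(k,\sigma)$.

## 4. PRELIMINARY ESTIMATES

### 4.1. Consequences of (HN)

Assume (HN-3). Iterating the ratio condition gives $\beta\in(0,1]$ such that, for every $A$,

$$\omega(sx)\le C_As^\beta\omega(x),\qquad0<s\le1,\quad x\le A.\tag{4.1}$$

By subadditivity, $\varepsilon n\,\omega(\sqrt{\varepsilon/\rho_n})^2\to\infty$ for each $\varepsilon>0$. Hence $k=o(n)$ and $\ell\to0$. If $k\ge2$, the minimality of $k$ gives $\sigma\le\sqrt2$ and $\omega(1)^2\le k\omega(\sigma)^2\le8\omega(1)^2$. Therefore

$$k\,\omega(\sigma d)^2\le C(k^{-\beta}+d^{2\beta}+d^2),\qquad d\ge0.\tag{4.2}$$

This is trivial for $k=1$, so it holds in all three cases of (HN).

Under (HN-3) we also have

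$$H(\nu,\nu_x)\ge\omega(|x|)/C.\tag{4.3}$$

Indeed, by Plancherel's formula, $H^2(\nu,\nu_x)=2\int(1-\cos x\xi)\,m(d\xi)$ for a probability $m$. Averaging over $[-x,x]$ gives $m(|\xi|>2/x)\le\omega(x)^2$. Since $2(1-\cos y)\ge y^2/2$ for $|y|\le2$, we get

$$\omega(Nx)^2\le2N^2H^2(\nu,\nu_x)+4\omega(x)^2.$$

By (4.1) we can fix $N$ with $\omega(Nx)^2\ge5\omega(x)^2$ for small $x$. This proves (4.3) near $0$. Elsewhere $H(\nu,\nu_x)$ is continuous and positive, and it tends to $\sqrt2$ at infinity.

*Proof of Lemma 2.1.* Write $y=x+e$ and $A=1+\max|x_i|$.

1) Under (HN-1), and under (HN-3) when $k=1$, $\sigma$ is bounded below. Take $L_0=1$ and $\mathsf m_n=y_1$.

2) Assume (HN-2). Let $p$ be the largest mass of an atom, and $\mathcal A$ the finite set of atoms with this mass. There are $\varepsilon\in(0,p/3)$ and $\delta>0$ such that every interval of length at most $\delta$ which misses $\mathcal A$ has mass less than $p-2\varepsilon$. Choose $L_0$ so that, with probability $0.99$, the empirical law of $U_1,\dots,U_{L_0}$ is within $\varepsilon$ of $\nu$ on all intervals.

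Let $D(s)$ be the smallest $d$ such that, for each $u\in\mathcal A$, at least $(p-\varepsilon)L_0$ of the $y_i$ are within $d$ of $s+u/\sigma$. Let $\mathsf m_n$ be the smallest minimiser of $D$. On the above event $D(\mathsf m_n)\le D(0)\le A$. So each interval with centre $\sigma\mathsf m_n+u$ and half-length $2A\sigma$ has mass at least $p-2\varepsilon$.

If $4A\sigma\le\delta$, all these intervals meet $\mathcal A$, and the extreme values of $u$ give $|\mathsf m_n|\le2A$. Otherwise we use that they meet a fixed compact set, whence $|\mathsf m_n|\le2A+C/\sigma\le C'A$.

3) Assume (HN-3) and $k\ge2$, and take $L_0=1$. We use the tests of Le Cam and Birgé ([11], Section 16.4). For two densities $P,Q$ and $m$ independent observations, there is a test which errs with probability at most $2\exp(-mH^2(P,Q)/8)$ whenever all the observations have densities within $H(P,Q)/4$ of the same hypothesis. We combine such tests as in [3].

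Fix $u$ with $P(|U_1|>u)\le1/200$. The candidates are the points $y_1+j$, with $j\in\mathbb Z$ and $|j|\le2u/\sigma$. Test each pair of candidates by means of $(y_i-y_1)_{i\ge2}$. Let $D(s)$ be the largest distance from $s$ to a candidate preferred to $s$, or $0$ if there is none. Let $\mathsf m_n$ be the smallest minimiser of $D$.

Condition on $U_1$, with $|U_1|\le u$. If $A>u/\sigma$, all candidates are within $4A$ of $0$. Otherwise some candidate $s_0$ has $|s_0|\le1$, and each observation has a law within $\omega(\sigma A)$ of the hypothesis $s_0$.

Consider a candidate at distance $d\ge KA$ from $s_0$. By (4.1) and (4.3), for $K$ large, the Hellinger distance between the two hypotheses exceeds both $4\omega(\sigma A)$ and $d^\beta/(C\sqrt k)$. Hence

$$P(D(s_0)>KA\mid U_1)\le4\sum_{d\ge K}e^{-d^{2\beta}/C}\le1/200$$

for $K$ large. One of $s_0$ and $\mathsf m_n$ is preferred to the other, so $|\mathsf m_n-s_0|\le D(s_0)$. □

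### 4.2. Locating the path

The reference process has bounded drift, and $|X_t-X_s|\le C(|Z_t-Z_s|+|t-s|)$. Lemma 2.1 thus gives a constant $K$ with

$$P\big(|\tilde X_j-X_{(j-1)w}|>K\ell\mid\mathcal G_{(j-1)w}\big)\le1/50.\tag{4.4}$$

**Lemma 4.1.** *Property (A2) holds. Moreover $\check X_0-X_0=O_P(\sqrt\ell)$ and $\ell^2\sum_j|\hat X_j-X_{jw}|=O_P(\ell)$.*

*Proof.* By (4.4) and Azuma's inequality, with probability at least $1-C\ell^{-2}e^{-1/C\ell}$, every median involves a majority of windows with error at most $K\ell$. Then $|\check X_t-X_t|\le K\ell+\sup_{|s-t|\le\ell}|X_s-X_t|$ for all $t$. This gives the first two claims.

Put $d_j=\hat X_j-X_{jw}$. If $|d_{j-1}|>K\ell$, the next step of $\hat X$ has the sign of $-d_{j-1}$ with conditional probability at least $0.98$. Hence, for large $n$,

$$E[d_j^2\mid\mathcal G_{(j-1)w}]\le d_{j-1}^2-\ell|d_{j-1}|+C\ell^2.$$

Summing over $j$ gives $E[\ell\sum_j|d_j|\mid X_0]\le X_0^2+C$. □

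### 4.3. The score of a block

**Lemma 4.2.** *(a) Let $\xi,\xi'$ be i.i.d., let $g(\xi)$ be centred, and let $O$ have density $f_\xi$ given $\xi$. For $p\ge2$,*

$$E\big|E[g(\xi)\mid O]\big|^p\le C_p\,E\big[|g(\xi)|^pH^2(f_\xi,f_{\xi'})\big].$$

*(b) Let $\|P_n-P_n'\|_{TV}\to0$. Let $G_n$ and $G_n'$ be bounded in $L^4(P_n)$ and $L^4(P_n')$ respectively, with $G_n-G_n'\to0$ in $P_n$-probability. If a statistic $O$ has densities $q_n$ and $q_n'$, then $E_n[G_n|O]\sqrt{q_n}-E_n'[G_n'|O]\sqrt{q_n'}\to0$ in $L^2$.*

*Proof.* (a) Put $\bar f=Ef_\xi$ and $\varrho=f_\xi(o)/\bar f(o)$. Then $E\varrho=1$ and $E[g\mid O=o]=E[g(\varrho-1)]$. We split this expectation in two.

On $\{\varrho\le4\}$, use Jensen's inequality and $|\varrho-1|^p\le3^p(\sqrt\varrho-1)^2$. On $\{\varrho>4\}$, use Jensen's inequality for the probability $\varrho\,dP$, and $\varrho\le4(\sqrt\varrho-1)^2$. This gives

$$|E[g\mid O=o]|^p\le C_pE[|g|^p(\sqrt\varrho-1)^2].$$

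Integrate against $\bar f$ and use the convexity of $H^2$.

(b) By truncation, $\|G_nP_n-G_n'P_n'\|_{TV}\to0$. Restricting to $\sigma(O)$, we see that $q_n'/q_n\to1$ and that the two conditional expectations differ by $o_P(1)$. The $L^4$ bounds control the exceptional sets. □

In this subsection constants may depend on a fixed integer $L$. Let $\mathbb F$ be the convex set of $C^1$ functions $f(r,y)$ on $[0,L]\times\mathbb R$ with

$$f(0,0)=0,\qquad C_0^{-1}\le\partial_yf\le C_0,\qquad|\partial_rf|\le C_0.$$

For a function $\phi$ which is $C^1$ in $y$ and vanishes at $(0,0)$, set

$$[\phi]=\sup\frac{|\partial_y\phi(r,y)|}{1+|y|}+\sup\frac{|\phi(r,y)-\phi(r',y)|}{|r-r'|^{1/2}}.$$

For $f\in\mathbb F$, define a path $x$ by $f(r,x_r)=B_r$. The block data

$$O=\big((x_{i/k}+e_i)_{0<i<Lk},\ x_L\big)$$

have a positive density $q_f$. The logarithmic derivative, in the direction $\phi$, of the transition density of $x$ from $r$ to $r'$ is

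$$\tau(r,r')=\frac{\partial_y\phi}{\partial_yf}(r',x_{r'})-\frac{\big(f(r',x_{r'})-f(r,x_r)\big)\big(\phi(r',x_{r'})-\phi(r,x_r)\big)}{r'-r}.$$

Since $|x_{r'}-x_r|\le C(|B_{r'}-B_r|+r'-r)$, we have for every $p$

$$\|\phi(r',x_{r'})-\phi(r,x_r)\|_p\le C_p[\phi]\sqrt{r'-r},\qquad\|\tau(r,r')\|_p\le C_p[\phi].\tag{4.5}$$

For $r<s<r'$,

$$E[\tau(r,s)+\tau(s,r')-\tau(r,r')\mid x_r,x_{r'}]=0.\tag{4.6}$$

To see this, multiply the variable by the conditional density of $x_s$ at $y$. The product is the $y$-derivative of $g(f(s,y)-\bar f)(\phi(s,y)-\bar\phi)$, where $g$ is the centred Gaussian density of the bridge, and $\bar f,\bar\phi$ interpolate linearly the values at the two ends.

Put $T=\sum_{i=1}^{Lk}\tau(\frac{i-1}k,\frac ik)$ and $S(f,\phi)=E[T\mid O]$. Let $f_\lambda$ be a curve in $\mathbb F$ such that $f_\lambda$ and $\partial_yf_\lambda$ are pointwise $C^1$ in $\lambda$, with $[\dot f_\lambda]$ bounded. The density of $(x_{i/k})_i$ has logarithmic derivative $T$. Convolving with the law of the errors and using Fubini's theorem, we find that a.e. $q_{f_\lambda}$ is absolutely continuous in $\lambda$, with logarithmic derivative $S$. Thus

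$$\sqrt{q_{f_1}}-\sqrt{q_{f_0}}=\frac12\int_0^1S(f_\lambda,\dot f_\lambda)\sqrt{q_{f_\lambda}}\,d\lambda.\tag{4.7}$$

**Lemma 4.3.** *Uniformly in $n$ and in $f,g\in\mathbb F$, we have $\|S(f,\phi)\|_4\le C[\phi]$ and $H(q_f,q_g)\le C[f-g]$. If $[f_n-g_n]+[\phi_n-\phi_n']\to0$ and $[\phi_n]$ is bounded, then*

$$S(f_n,\phi_n)\sqrt{q_{f_n}}-S(g_n,\phi_n')\sqrt{q_{g_n}}\to0\quad\text{in }L^2.$$

*Proof.* 1) Consider the nested partitions $\Pi_j=\{\lfloor ik2^{-j}\rfloor/k:0\le i\le L2^j\}$, $j\ge0$. Let $T_j$ be the sum of the $\tau(r,r')$ over the intervals of $\Pi_j$. Put $\mathcal S_j=\sigma(x_r:r\in\Pi_j)$ and $\mathcal D_j=\mathcal S_j\vee\sigma(O)$. We claim that

$$\|E[T-T_J\mid\mathcal D_J]\|_4\le C2^{-\beta J/4}[\phi].\tag{4.8}$$

We have $T_j=T$ when $2^j\ge k$. So let $2^j<k$; in particular $\nu$ has a density. Each interval $I$ of $\Pi_j$ is cut at most once in $\Pi_{j+1}$. Hence $T_{j+1}-T_j=\sum_I\tau_I$, where $\tau_I$ is zero or of the form appearing in (4.6).

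Given $\mathcal S_j$, the pieces of path on the various $I$, with their interior observations, are independent. So the variables $\hat\tau_I=E[\tau_I\mid\mathcal D_j]$ are conditionally independent and centred.

Take two conditionally independent copies of the path on $I$. Their uniform distance $D$ is at most $C_0$ times that of two independent Brownian bridges of length at most $2^{1-j}$. There are at most $k2^{-j}$ observations inside $I$. By (4.2), the squared Hellinger distance between their laws under the two copies is at most $C2^{-j}(2^{-j\beta}+D^{2\beta}+D^2)$. Lemma 4.2(a) and the Cauchy–Schwarz inequality give

$$E[|\hat\tau_I|^p\mid\mathcal S_j]\le C2^{-j(1+\beta)}E[|\tau_I|^{2p}\mid\mathcal S_j]^{1/2},\qquad p=2,4.$$

There are at most $L2^j$ intervals, so by (4.5)

$$E\Big(\sum_I\hat\tau_I\Big)^4\le\sum_IE\hat\tau_I^4+3E\Big(\sum_IE[\hat\tau_I^2\mid\mathcal S_j]\Big)^2\le C2^{-j\beta}[\phi]^4.$$

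Summing the $L^4$ norms over $j\ge J$ proves (4.8). With $J=0$ we get the bound on $S$, and then (4.7) gives the bound on $H$.

2) Formula (4.7) remains true when the values of $x$ on $\Pi_J$ are revealed, the score being then $E[T\mid\mathcal D_J]$. By (4.5) and (4.8), the laws on $\mathcal D_J$ associated with $f_n$ and $g_n$ are at Hellinger distance at most $C_J[f_n-g_n]$.

By (4.5), $T_J(f_n,\phi_n)-T_J(g_n,\phi_n')\to0$ in probability, both terms being viewed as functions of $(x_r)_{r\in\Pi_J}$. Lemma 4.2(b) gives the last claim with $T_J$ in place of $T$. Let $J\to\infty$ and use (4.8). □

Now consider a *block* of $L$ cells of the reference process, starting from $X_s=x$. After subtracting $x$ and dividing by $\ell$, its data have the above form, with

$$f_\zeta(r,y)=\big(F(\zeta,s+\ell^2r,x+\ell y)-F(\zeta,s,x)\big)/\ell.$$

Let $f^0=y/a(\theta,s,x)$ and $\phi^0=-y\,(\dot a/a^2)(\theta,s,x)$. The function $1/a$ is Lipschitz, $\partial_tF$ is bounded, and $\dot a/a^2$ is uniformly continuous. The time increments of $\dot F$ are uniformly $o(|t-s|^{1/2})$. Hence, uniformly in $(s,x)$,

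$$[f_\theta-f^0]\le C\ell,\qquad[f_\zeta-f^0]+[\dot f_\zeta-\phi^0]\to0\quad(n\to\infty,\ \zeta\to\theta).\tag{4.9}$$

We call $S(f_\theta,\dot f_\theta)$ the *score of the block*. By the definition of $\mathcal J_k$,

$$E\,S(f^0,\phi^0)^2=\big[(\dot c/c)^2\mathcal J_{Lk}(c/n\rho_n)\big](\theta,s,x).\tag{4.10}$$

**Lemma 4.4.** *For each compact interval $\Gamma\subset(0,\infty)$ there are $z$ and $L_1$ such that $C^{-1}\le-\mu_n'\le C$ on $\Gamma$, for all $n$.*

*Proof.* By equivariance and independence of increments, $\mu_n(\gamma)=e^{-\lambda\gamma}\mu_n^0(\gamma)$, where $\lambda=z^2(L_1-2)L_0/2$ and $\mu_n^0$ corresponds to $L_1=2$. By (4.4), $|\tilde X_2-\tilde X_1|\le K'\ell$ with probability at least $0.9$, for some $K'$. With $z=1/(2K')$ we get $\mu_n^0\ge1/2$.

Lemma 4.3, applied to two windows, gives $|(\mu_n^0)'|\le C_1$, with $C_1$ free of $L_1$. Choose $L_1$ so that $\lambda\ge2C_1+2$. □

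## 5. ESTIMATES FOR THE CONDITIONAL LAW OF THE PATH

Let $\mathcal Y$ be generated by the observations in a time interval $\mathbb T$. Let $X'$ be such that $X$ and $X'$ are i.i.d. given $\mathcal Y$. Constants in this section depend on neither $\mathbb T$ nor $L$.

**Lemma 5.1.** *The probability that $X$ and $X'$ do not meet in a given interval $I\subset\mathbb T$ of length $r\ell^2$ is at most $Ce^{-r/C}$.*

*Proof.* 1) Let $\delta\in(0,1)$. For each window contained in $I$, with left end $s$, consider the short interval $I_s=[s,s+\delta\ell^2]$ and its midpoint $s'$. Let $\mathcal H$ be generated by $X$ outside the interiors of the $I_s$. Given $\mathcal H\vee\mathcal Y$, the pieces of $X$ on the $I_s$ are independent. The law of each depends only on its ends and on its interior observations.

Put

$$E_s=\Big\{\sup_{I_s}|Z-Z_s|\le\ell\Big\},\qquad A_s^\pm=\Big\{\sup_{I_s}|Z-Z_s|\le2K'\ell,\ \pm(Z_{s'}-Z_s)\ge K'\ell\Big\}.$$

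Here $K'\ge1$ is so large that $\pm(X_{s'}-X_s)>K\ell$ on $A_s^\pm$, with $K$ as in (4.4). When $|Z_{s+\delta\ell^2}-Z_s|\le\ell$, the Brownian bridge gives $P(A_s^\pm\mid\mathcal H)\ge2p_\delta$ for some $p_\delta>0$.

2) Let $\pi$ be the law of the observations inside $I_s$ given $\mathcal H$. Let $\pi^\pm$ be their law given $\mathcal H$ and $A_s^\pm$, and $\pi^0$ their law for a path constantly equal to $X_s$. There are at most $\delta k$ such observations. By (4.2), any path in $E_s\cup A_s^+\cup A_s^-$ gives them a law within $C\sqrt\delta$ of $\pi^0$. Therefore

$$\pi\Big(\frac{d\pi^\pm}{d\pi}<\frac12\Big)\le\|\pi-\pi^\pm\|_{TV}\le C\sqrt\delta+2P(E_s^c\mid\mathcal H).$$

By Bayes' formula, $P(A_s^\pm\mid\mathcal H\vee\mathcal Y)=P(A_s^\pm\mid\mathcal H)\,d\pi^\pm/d\pi$.

Call the window *good* for $X$ if its statistic $\tilde X$ is within $K\ell$ of $X_s$, and $P(A_s^\pm\mid\mathcal H\vee\mathcal Y)\ge p_\delta$ for both signs. This event is $\mathcal G_{s+w}$-measurable. Given $\mathcal G_s$, it fails with probability at most $1/50+C\sqrt\delta+5P(E_s^c)$. We fix $\delta$ so that this is at most $1/4$.

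3) Let $N$ be the number of windows in $I$. By Azuma's inequality, at least $2N/3$ of them are good for $X$, outside an event of probability $e^{-N/C}$. The same holds for $X'$, which has the same joint law with the observations. Then at least $N/3$ windows are good for both paths.

In such a window, suppose for instance that $X_s\le X_s'$. If $A_s^+$ occurs for $X$ and $A_s^-$ occurs for $X'$, then $X_{s'}>\tilde X>X'_{s'}$, so the paths meet. Given $\mathcal Y$, $\mathcal H$ and its analogue for $X'$, these events are independent across windows and have probability at least $p_\delta^2$. The probability of no meeting is thus at most $2e^{-N/C}+(1-p_\delta^2)^{N/3}$. □

**Lemma 5.2.** *Let $[s,t]\subset\mathbb T$, and let $I'\subset\mathbb T$ be a set at distance at least $r\ell^2$ from $[s,t]$. Let $\Phi$ depend on $\mathcal Y$ and on $X|_{[s,t]}$, and let $\Psi$ depend on $\mathcal Y$ and on $X|_{I'}$. Then*

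$$|E\,\mathrm{Cov}(\Phi,\Psi\mid\mathcal Y)|\le C\|\Phi\|_4\|\Psi\|_4\,e^{-r/C}.$$

*Proof.* Given $\mathcal Y$, the process $X$ is Markov, and its future from $(u,x)$ is obtained as follows. Draw the later errors from the product of the laws $\nu$, weighted by the product of the transition densities along the points $Y_i-\sqrt{\rho_n}U_i$. Then interpolate $Z$ by Brownian bridges.

The weights are positive, bounded and continuous. So this law is weakly continuous in $(u,x)$ on each interval $[\frac{i-1}n,\frac in)$. Approximating stopping times from the right, we see that $(X,X')$ is strongly Markov given $\mathcal Y$. Hence exchanging the two paths after a stopping time at which they coincide preserves their conditional law.

With primes referring to $X'$, we have

$$2E\,\mathrm{Cov}(\Phi,\Psi\mid\mathcal Y)=E[(\Phi-\Phi')(\Psi-\Psi')].$$

Exchange the paths between their first meeting after $s-r\ell^2$ and their first meeting after $t$. This preserves the meeting times. On the event that the paths meet both in $[s-r\ell^2,s]$ and in $[t,t+r\ell^2]$, it changes the sign of the product. So this event contributes nothing, and Hölder's inequality with Lemma 5.1 bounds the rest. If $I'$ lies on one side of $[s,t]$, a single exchange on that side suffices. □

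**Proposition 5.3.** *If $S_1,\dots,S_M$ are the scores of consecutive blocks of $L$ cells contained in $\mathbb T$, then*

$$E\,\mathrm{Var}\Big(\sum_mS_m\Bigm|\mathcal Y\Big)\le CM.$$

*Proof.* Let $s_i$ be the scores of the single cells. Lemma 4.3 with $L=1$ gives $\|s_i\|_4\le C$. Let $\mathcal K$ be generated by $\mathcal Y$ and the values of $X$ at the ends of the blocks. By the Markov property and the additivity of $T$, the score $S_m$ is the sum of the $E[s_i\mid\mathcal K]$ over its cells. So we must bound $E(\sum_i\hat s_i)^2$, where

$$\hat s_i=E[s_i\mid\mathcal K]-E[s_i\mid\mathcal Y].$$

The variable $\hat s_i$ depends only on $\mathcal Y$ and on the two ends of its block. Let $d_i$ be the number of cells between cell $i$ and the nearer end. Lemma 5.2 gives

$$E\hat s_i^2=E\,\mathrm{Cov}(s_i,\hat s_i\mid\mathcal Y)\le Ce^{-d_i/C}.$$

For cells $i,i'$ in blocks $m,m'$, it also gives $|E\hat s_i\hat s_{i'}|\le Ce^{-|m-m'|/C}$. Taking the geometric mean of this bound and the Cauchy–Schwarz bound, we obtain

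$$|E\hat s_i\hat s_{i'}|\le Ce^{-(d_i+d_{i'}+|m-m'|)/C}.$$

The sum over $i,i'$ is at most $CM$. □

## 6. ASYMPTOTIC BEHAVIOUR OF THE LIKELIHOOD

**Lemma 6.1.** *Property (A1) holds. Uniformly for $\gamma$ in a compact subset of $(0,\infty)$,*

$$0\le L^{-1}\mathcal J_{Lk}(\gamma/n\rho_n)-\iota_n(\gamma)\le C/L.\tag{6.1}$$

*Proof.* Apply Proposition 5.3 to the constant model observed on $M$ blocks. The second moment of $\sum S_m$ is $M\mathcal J_{Lk}$, and that of $E[\sum S_m\mid\mathcal Y]$ is at most $\mathcal J_{MLk}$. So $M\mathcal J_{Lk}-\mathcal J_{MLk}\le CM$. Letting $M\to\infty$ gives (6.1).

For fixed $L$, Lemma 4.3 shows that $\mathcal J_{Lk}(\gamma/n\rho_n)$ is bounded and has the continuity property stated in (A1). By (6.1), the same is true of $\iota_n$.

Finally, the $\psi_m$ are i.i.d. and bounded by $1$ in the constant model. The Cramér–Rao inequality for $\psi_1+\dots+\psi_M$ gives $M\gamma^2\mu_n'(\gamma)^2\le\mathcal J_{ML_1L_0k}$. Hence $\iota_n\ge1/C$, by Lemma 4.4. □

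Let $\theta$ be interior. Cover $[0,1]$ by $M=\lceil1/L\ell^2\rceil$ blocks, completing the last one with fictitious observations. Let $\mathcal S$ be generated by the values of $X$ at the ends of the blocks. Let $\mathcal K_m$ be generated by these values and by the observations, up to the end of block $m$. Write $\mathcal L_n^L$ for the density of $Q_{\theta+\ell h_n}$ with respect to $Q_\theta$ on $\mathcal K_M$, and put

$$\Delta_n^L=\ell\sum_{m:\ \text{block }m\,\subset\,[2\ell,1]}S_m,\qquad V_n^L=\ell^2\sum_{m=1}^ME[S_m^2\mid\mathcal K_{m-1}].$$

**Lemma 6.2.** *For fixed $L$, uniformly in $\eta$ and in bounded $h_n$,*

$$\log\mathcal L_n^L=h_n\Delta_n^L-\tfrac12h_n^2V_n^L+o_P(1),\qquad|V_n^L-V_n|\le C/L+o_P(1),$$

$$E\big|E[e^{iy\Delta_n^L}\mid\mathcal S]-e^{-y^2V_n^L/2}\big|\le C(1+y^2)/\sqrt L+o(1),$$

*the last estimate being locally uniform in $y$. The constants do not depend on $L$.*

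*Proof.* 1) The $S_m$ are martingale differences with bounded conditional fourth moments. So the blocks omitted from $\Delta_n^L$ contribute $o_P(1)$. By Lemma 4.3, (4.9), (4.10) and (6.1),

$$E[S_m^2\mid\mathcal K_{m-1}]=L(\dot c/c)^2\iota_n(c)+O(1)+o(1),$$

where the coefficients are taken at the start of the block and the $O(1)$ is free of $L$. A Riemann sum argument, using (A1), gives the claim on $V_n^L$.

2) We have $\mathcal L_n^L=\prod_m(1+\xi_m)^2$, where $1+\xi_m$ is the square root of $q_{f_{\theta+\ell h_n}}/q_{f_\theta}$ for block $m$. By (4.7), (4.9) and Lemma 4.3, uniformly,

$$E\big[(\xi_m-\tfrac12\ell h_nS_m)^2\mid\mathcal K_{m-1}\big]=o(\ell^2).$$

It follows that $\max|\xi_m|\to0$ in probability, and that both $\sum\xi_m^2$ and $\sum E[\xi_m^2\mid\mathcal K_{m-1}]$ equal $h_n^2V_n^L/4+o_P(1)$. Since $2E[\xi_m\mid\mathcal K_{m-1}]=-E[\xi_m^2\mid\mathcal K_{m-1}]$, we also have

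$$2\sum\xi_m=h_n\Delta_n^L-h_n^2V_n^L/4+o_P(1).$$

Expanding the logarithm gives the first claim.

3) Given $\mathcal S$, the $S_m$ are independent. By (4.6), $\tau_m=E[S_m\mid\mathcal S]$ is the variable $\tau(0,L)$ of the block. The derivative $\partial_y\dot f_\theta$ and the Hölder constant of $\dot f_\theta$ in time are bounded independently of $L$. So $E[\tau_m^2\mid\mathcal K_{m-1}]\le C$ as soon as $L\ell^2\le1$, and $E(\ell\sum\tau_m)^2\le C/L$.

The sum $\ell^2\sum E[(S_m-\tau_m)^2\mid\mathcal S]$ differs from its compensator by a martingale with vanishing variance. It therefore equals $V_n^L+O(1/L)+o_P(1)$. Also $\ell^4\sum E(S_m-\tau_m)^4\to0$. Lyapunov's theorem, applied conditionally on $\mathcal S$, gives the last claim. □

Choose $L_n\to\infty$ so slowly that all the remainders in Lemma 6.2 still vanish, and that $L_n\ell^2\to0$. Put $\Delta_n=\Delta_n^{L_n}$. This variable depends only on the path and the errors on $[2\ell,1]$, and its definition does not involve $\eta$.

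**Proposition 6.3.** *Property (A3) holds. Moreover (3.1) holds uniformly in $\eta$, and also when only the observations in $[2\ell,1]$ are used.*

*Proof.* For bounded Borel $\Phi$ we have $E[\Phi(X)\mid\mathcal S]\to\Phi(X)$ in $L^1$, since this is clear for continuous $\Phi$. So Lemma 6.2 gives the first part of (A3).

Now let $\eta$ vary with $n$, and let $\mathcal Y$ correspond to $\mathbb T=[0,1]$ or to $\mathbb T=[2\ell,1]$. By Lemma 6.2, $\mathcal L_n^*=\mathcal L_n^{L_n}$ satisfies (3.1). Its limits in law along subsequences have the form $\exp(h\sqrt VN-h^2V/2)$, with $N$ standard normal and independent of $V$. These limits have mean one, so $\mathcal L_n^*$ is uniformly integrable.

By Proposition 5.3,

$$E\big(\Delta_n-E[\Delta_n\mid\mathcal Y]\big)^2\le C/L_n\to0.$$

By (A1) and (A2), $V_n$ also differs by $o_P(1)$ from a $\mathcal Y$-measurable variable: integrate over $[2\ell,1]$ and replace $X$ by $\check X$. So $\mathcal L_n^*$ differs by $o_P(1)$ from a $\mathcal Y$-measurable variable. Truncating that variable and using uniform integrability, we get

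$$E\big|\mathcal L_n^*-E[\mathcal L_n^*\mid\mathcal Y]\big|\to0.$$

Since $\mathcal L_n=E[\mathcal L_n^*\mid\mathcal Y]$ and $\log\mathcal L_n^*$ is tight, (3.1) follows. □

## 7. PROOFS OF THEOREM 1.1 AND PROPOSITION 1.2

**Proof of Theorem 1.1.** By Proposition 3.1, only (A4) remains. We argue under $Q_\theta$, on $\Omega_\theta$.

1) We first show that $\tilde\theta-\theta=O_P(\ell)$. The statistic $\psi_m$ is bounded and translation invariant. By (4.9) and the Hellinger bound of Lemma 4.3,

$$E[\psi_m\mid\mathcal G_{t_m}]=\mu_n(c(\theta,t_m,X_{t_m}))+O(\ell).$$

With Lemma 4.1, this gives $\psi_m=g_m(\theta)+\varepsilon_m+r_m$, where the $\varepsilon_m$ are bounded martingale differences and $\ell^2\sum|r_m|=O_P(\ell)$. Put $N(\zeta)=\ell^2\sum\varepsilon_m(g_m(\zeta)-g_m(\theta))$. By the definition of $\tilde\theta$,

$$\ell^2\sum(g_m(\tilde\theta)-g_m(\theta))^2\le2N(\tilde\theta)+O_P(\ell)\,|\tilde\theta-\theta|.\tag{7.1}$$

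The difference quotient of $c$ in the parameter extends continuously to $\zeta=\theta$. So on $\Omega_\theta$,

$$\Xi=\inf_{\zeta\ne\theta}\int_0^1\Big(\frac{c(\zeta,t,X_t)-c(\theta,t,X_t)}{\zeta-\theta}\Big)^2dt>0.$$

By Lemmas 4.1 and 4.4, the left side of (7.1) is at least $(\Xi-o_P(1))(\tilde\theta-\theta)^2/C$.

The $g_m$ are $\mathcal G_{t_m}$-measurable, with bounded derivatives, so $E|N'(\zeta)|\le C\ell$. Hence $E\sup_{|\zeta-\theta|\le\delta}|N(\zeta)|\le C\delta\ell$. Summing over dyadic shells, we get

$$E\sup_{|\zeta-\theta|\ge A\ell}\frac{|N(\zeta)|}{(\zeta-\theta)^2}\le\frac CA.$$

With (7.1), this proves that $\tilde\theta-\theta=O_P(\ell)$. Consistency follows.

2) Let $\theta$ be interior. The starting point $\check X_0$ used in $\Lambda$ is $\mathcal G_\ell$-measurable. Given $\mathcal G_\ell$, the variable $Z_{2\ell}$ has law $\mathcal N(Z_\ell,\ell)$. Under $Q_{\theta,\delta_x}$ it has law $\mathcal N(F(\theta,0,x),2\ell)$. The evolution after time $2\ell$ is the same in both cases. At $x=\check X_0$, the ratio of the two densities is at most

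$$\sqrt2\exp\big((Z_\ell-F(\theta,0,\check X_0))^2/2\ell\big),$$

which is $O_P(1)$ by Lemma 4.1.

Proposition 6.3 is uniform in $x$, and its terms involve only $[2\ell,1]$, up to an error $O(\ell)$ in $V_n$. Hence, under $Q_\theta$ and for any bounded deterministic $h_n$,

$$\Lambda(\theta+\ell h_n)-\Lambda(\theta)=h_n\Delta_n-\tfrac12h_n^2V_n+o_P(1).$$

The variable $\bar h=(\bar\theta-\theta)/\ell$ is tight and lies in a deterministic translate of $\mathbb Z$. So the expansion holds at $\bar h$ and at $\bar h\pm1$. The fraction in (2.1) then has numerator $2(\Delta_n-\bar hV_n)+o_P(1)$ and denominator $V_n+o_P(1)$. Thus $(\hat\theta_n^R-\theta)/\ell=\Delta_n/V_n+o_P(1)$, which is (A4). □

**Proof of Proposition 1.2.** 1) Taking $\rho_n=1/n$ in (A1) shows that $\mathcal J$ is continuous and positive. If $\nu$ has an atom, (A1) holds with $k=1$ for every sequence $\rho_n$, so $\inf\mathcal J>0$.

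As $v\to\infty$, the data divided by $\sqrt v$ converge to $(B_1,\dots,B_L)$. The complete score is approximated in $L^2$ by bounded continuous functions of this vector, so $\mathcal J_L(v)\to L/2$. Then (6.1), under (HN-1), gives $\mathcal J(v)\to1/2$.

2) For Gaussian errors, subtract from the data the linear interpolation of $\sqrt vB_k$. What remains is independent of $B_k$, and its covariance has eigenvalues $1+v/\lambda_j$, with $\lambda_j=2-2\cos(j\pi/k)$. Hence

$$\mathcal J_k(v)=\frac12+\frac12\sum_{j=1}^{k-1}\frac{v^2}{(v+\lambda_j)^2},\qquad\mathcal J(v)=\frac{v^2}{2\pi}\int_0^\pi\frac{dx}{(v+2-2\cos x)^2}.$$

The integral equals $\pi(2+v)(v(4+v))^{-3/2}$, which gives (ii).

3) For (iii), use the constant model with $\gamma=1$, $k=\lfloor v^{-\alpha/(2+\alpha)}\rfloor$ and $\sigma=\sqrt{kv}\sim k^{-1/\alpha}$. For $k\ge2$, Section 4.1 used only that $\sigma$ is bounded and that $k\omega(\sigma)^2\asymp1$. So (4.2), (4.8) and Lemma 6.1 apply. We must show that $k\mathcal J(v)$ converges as $v\to0$, to a limit determined by $\alpha$ and $\mathcal E$.

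By (6.1), it suffices to prove this for $\mathcal J_{Lk}(v)=\|E[T\mid O]\|_2^2$ with $L$ fixed. By (4.8), we may replace $T$ by $T_J$ with $J$ fixed. We may then replace $T_J$ by its $L^2$ limit

$$T^*=\frac12\sum_{i=1}^{L2^J}\big(2^J(B_{i2^{-J}}-B_{(i-1)2^{-J}})^2-1\big).$$

Let $\bar B$ be equal, on $[i/N,(i+1)/N)$, to the point of $N^{-1}\mathbb Z\cap[-N,N]$ nearest to $B_{i/N}$. Let $\bar O$ consist of the $\bar B_{i/k}+e_i$ and of $B_L$. By (4.2), the total variation distance between the laws of $(B,O)$ and $(B,\bar O)$ tends to $0$ as $N\to\infty$ and $v\to0$. By Lemma 4.2(b), it now suffices to treat $\|E[T^*\mid\bar O]\|_2^2$ for fixed $N$.

Given $B_L$, this quantity is determined by the quadratic Bayes risk for estimating $E[T^*\mid\bar B,B_L]$, and the parameter $\bar B$ takes finitely many values. The experiment is a product of $LN$ location experiments, each of size $m\sim k/N$. Their shifts differ from fixed multiples of $m^{-1/\alpha}$ by $o(m^{-1/\alpha})$, which is negligible in Hellinger distance.

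So this experiment converges to a product of subexperiments of $\mathcal E$. For finite parameter sets, weak convergence implies convergence of Bayes risks [11]. Dominated convergence in $B_L$ then gives the required limit, which is positive and finite by Lemma 6.1. □

## REFERENCES

[1] M. Bibinger, M. Jirak and M. Reiß, Volatility estimation under one-sided errors with applications to limit order books. *Ann. Appl. Probab.* **26** (2016) 2754-2790.

[2] P.J. Bickel and Y. Ritov, Inference in hidden Markov models I: Local asymptotic normality in the stationary case. *Bernoulli* **2** (1996) 199-228.

[3] L. Birgé, Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** (2006) 273-325.

[4] R. Douc, E. Moulines and Y. Ritov, Forgetting of the initial condition for the filter in general state-space hidden Markov chain: a coupling approach. *Electron. J. Probab.* **14** (2009) 27-49.

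[5] A. Gloter and E. Gobet, LAMN property for hidden processes: the case of integrated diffusions. *Ann. Inst. H. Poincaré Probab. Statist.* **44** (2008) 104-128.

[6] A. Gloter and J. Jacod, Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Statist.* **5** (2001) 225-242.

[7] A. Gloter and J. Jacod, Diffusions with measurement errors. II. Optimal estimators. *ESAIM Probab. Statist.* **5** (2001) 243-260.

[8] I.A. Ibragimov and R.Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, New York (1981).

[9] P. Jeganathan, On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. *Sankhyā Ser. A* **44** (1982) 173-212.

[10] S. Karlin and J. McGregor, Coincidence probabilities. *Pacific J. Math.* **9** (1959) 1141-1164.

[11] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. Springer, New York (1986).

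[12] L. Le Cam and G.L. Yang, On the preservation of local asymptotic normality under information loss. *Ann. Statist.* **16** (1988) 483-520.

[13] T. Ogihara, Parametric inference for nonsynchronously observed diffusion processes in the presence of market microstructure noise. *Bernoulli* **24** (2018) 3318-3383.

[14] M. Reiß, Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.* **39** (2011) 772-802.
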